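# Stein Effects under Nonlinear Restrictions: Shadow Prices, Mean Curvature, and a Threshold of Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Maasoumi (2026) impose economic restrictions softly, through a quadratic constraint whose tolerance minimizes a Stein-type risk proxy. We ask whether a given theory can be written so that this rule has lower risk than the unrestricted estimator, whether or not the theory is true. In a Gaussian model, the selected shadow price moves the estimate by the mean curvature of the constraint surface, and the answer is topological. Suppose the theory confines the parameter to a compact manifold other than a point. With two, three or four restrictions, every coercive, nondegenerate formulation loses to the unrestricted estimator on an open set in large samples. With five or more, we construct a formulation that wins, under a projection condition that holds, for example, when one restriction is linear. If the shadow price is capped, it wins at every parameter value and every sample size.

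Keywords: nonlinear restrictions; shadow prices; Stein effect; tolerance selection; mean curvature; Morse theory.

JEL codes: C13, C18, C52, C61.

## 1 Introduction

The usual case for shrinking toward a doubtful theory is Stein's: with three or more linear restrictions, suitable shrinkage lowers risk even when the theory is false. Lee and Maasoumi (2026), henceforth LM, propose a rule in this spirit for general restrictions $g(\theta)=0$. They estimate subject to $g(\theta)'\Sigma^{-1}g(\theta)\le c$, and choose the tolerance $c$ by minimizing a risk proxy built from the shadow price of the constraint. They do not ask whether the result has Stein's property.

The answer may depend on how the theory is written, because many pairs $(g,\Sigma)$ describe the same set $N=\{g=0\}$. We therefore ask: *for which theories $N$ is there some formulation under which the rule improves on the unrestricted estimator everywhere?*

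We first identify what the rule does. To leading order, it moves the unrestricted estimate inward across the level set of $g'\Sigma^{-1}g$, by $1/n$ times the positive part of the mean curvature of that level set. It avoids a loss of order $n^{-2}$ exactly when this curvature does not decay too quickly in the outward direction.

We then show that this condition has global consequences. Let $N$ be compact and not a single point, as happens with orthonormality restrictions or with finitely many candidate parameter values. As $c$ grows, the feasible set must eventually fill in $N$. With two, three or four restrictions, the curvature condition forbids the critical points needed to do so. With five or more, we construct a formulation that satisfies the condition everywhere, provided $N$ projects without overlap from some point. With a cap on the shadow price, the construction gives exact finite-sample dominance.

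Section 1.1 reviews earlier work. Section 2 sets out the model and the rule. Section 3 derives the risk expansion and the threshold, and Section 4 gives the finite-sample result. Section 5 contains applications, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

**Shrinkage toward restrictions.** The threshold of three goes back to James and Stein (1961), and we use the risk identity of Stein (1981). Casella (1980) characterizes minimaxity for a class of ridge estimators. Hansen (2016) shrinks toward nonlinear restrictions and shows that three suffice. His framework is local, so it sees only the linearized restrictions. George (1986) constructs minimax estimators that shrink toward several targets at once. His result shows that our obstruction belongs to the tolerance rule, and not to the estimation problem.

**Curvature and tuning.** The closest statistical work is Kuriki and Takemura (2000) and Takemura and Kuriki (1999). They design shrinkage toward convex sets and smooth cones, with an amount determined by the curvature of the target. Here curvature emerges from a tuning rule, and the question is whether any penalty can make that rule dominate. Tibshirani and Rosset (2019) discuss the difficulty of risk guarantees for tuned estimators, even for ridge regression. Dependence on the algebraic form of a restriction is familiar from Wald tests (Gregory and Veall, 1985). We know of no earlier topological threshold for a tuning rule.

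**Geometric methods.** Two ideas are borrowed from geometry. Lawson and Michelsohn (1984) and Sha (1986) relate curvature conditions on a boundary to Morse indices. Gromov and Lawson (1980) bend a hypersurface into a thin tube while keeping a curvature inequality. Our inequality is different: it involves third derivatives and must hold on all level sets simultaneously.

## 2 Theory framework

Let $p\ge2$. We observe $X\sim\mathcal N(\theta,n^{-1}I_p)$, and the loss in LM is $\phi_n(\vartheta)=\frac12|\vartheta-X|^2$. This is Gaussian regression with known variance and orthonormal design. Any full-rank design reduces to it if both the risk and its proxy are measured in the prediction norm. The unrestricted estimator $X$ has risk $p/n$. Smooth means $C^\infty$.

**Definition 2.1 (Theory and formulation).** A *theory with $q$ restrictions* is a nonempty compact set $N=g_0^{-1}(0)$, where $g_0:\mathbb R^p\to\mathbb R^q$ is smooth and its Jacobian has rank $q$ on $N$. A *formulation* of $N$ is a function $h=g'\Sigma^{-1}g$, with $g$ smooth and $\Sigma$ positive definite, such that:

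- (F1) $g^{-1}(0)=N$, and the Jacobian $G$ of $g$ has rank $q$ on $N$;
- (F2) $h(x)\to\infty$ as $|x|\to\infty$;
- (F3) every critical point of $h$ outside $N$ has a nonsingular Hessian.

Redundant equations in $g$ are allowed. Condition (F3) is the usual generic nondegeneracy condition. We call $x$ *regular* if $\nabla h(x)\ne0$.

**The tolerance rule.** Fix a cap $\bar\lambda\in(0,\infty]$. The rule of LM has $\bar\lambda=\infty$. Given a regular $X=x$, a *candidate* consists of a tolerance $c\in(0,h(x)]$, a minimizer $\vartheta$ of $\phi_n$ subject to $h\le c$, and a finite shadow price $\lambda\in[0,\bar\lambda]$ with $x-\vartheta=\lambda\nabla h(\vartheta)$. In this model the risk proxy of LM is

$$\widehat R=\lambda^2|\nabla h(x)|^2+\frac1n\operatorname{tr}M^2,\qquad M=A^{-1}-\frac{A^{-1}aa'A^{-1}}{a'A^{-1}a},\tag{1}$$

where $A=I+\lambda\nabla^2h(\vartheta)$ and $a=\nabla h(\vartheta)$. Candidates for which $M$ is undefined are discarded.

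Let $(\hat c,\hat\theta,\hat\lambda)$ be a measurably chosen minimizer of (1). If $x$ is critical or no minimizer exists, put $\hat\theta=x$. Write $R_n(\theta)=\mathbb E|\hat\theta-\theta|^2$.

The interval $(0,h(x)]$ is the sample version of the active region of LM, with its endpoint included. We drop their fixed upper bound on $c$, which would make the risk unbounded.

**Definition 2.2 (Visibility).** A theory is *visible* if, for some $o\notin N$, the map $x\mapsto(x-o)/|x-o|$ embeds $N$ in the unit sphere.

**Lemma 2.1 (Sufficient conditions for visibility).** A theory is visible if it lies in a hyperplane, if it lies on an ellipsoid, or if $2q\ge p+2$.

**Proof.** See Appendix A.1.

## 3 Asymptotic Theory

### 3.1 The selected shadow price

At a regular point, define

$$\nu=\frac{\nabla h}{|\nabla h|},\qquad \kappa=\operatorname{div}\nu,\qquad \Gamma=\kappa^2+2\,\partial_\nu\kappa .$$

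Here $\kappa$ is the mean curvature of the level set, that is, the sum of its principal curvatures. Write $\kappa_+=\max(\kappa,0)$.

**Theorem 3.1 (Shadow price and second-order risk).** Let $\theta$ be regular and $\bar\lambda\in(0,\infty]$. Uniformly for $x$ near $\theta$,

$$\hat\lambda=\frac{\kappa_+(x)}{n|\nabla h(x)|}+O(n^{-2}),\qquad \hat\theta=x-\frac{\kappa_+(x)}n\,\nu(x)+O(n^{-2}).\tag{2}$$

Moreover, $n^2\{p/n-R_n(\theta)\}$ converges to $\Gamma(\theta)$ if $\kappa(\theta)>0$, and to $0$ if $\kappa(\theta)<0$.

**Proof.** See Appendix A.3.

**Remark 3.1 (Interpretation).** For the ridge penalty $h=|x|^2$, (2) is the James–Stein estimator with constant $p-1$, and $\Gamma=(p-1)(p-3)/|x|^2$. In general, the debiased estimator $\hat\theta+\hat\lambda\nabla h(x)$ of LM equals $x+O(n^{-2})$. Any gain of order $n^{-2}$ therefore belongs to $\hat\theta$, before debiasing.

**Definition 3.1 (Safety).** A formulation is *safe* if $\Gamma\ge0$ at every regular point where $\kappa>0$.

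If $h$ is not safe, Theorem 3.1 gives a nonempty open set of $\theta$, at each of which $R_n(\theta)>p/n$ for all large $n$. Safety is thus necessary for dominance. Where $\kappa>0$, it can be written as

$$\partial_\nu(1/\kappa)\le\tfrac12.\tag{3}$$

### 3.2 Local conditions

We need a form of $\Gamma$ that makes sense at critical points. For any smooth function $h$, put $\ell=|\nabla h(x)|$ and $B=\nabla^2h(x)$. Call $(x,\nu)$ a *pair* if $|\nu|=1$ and $\nabla h(x)=\ell\nu$. At a critical point, every unit vector gives a pair. With $P=I-\nu\nu'$, set

$$m=\nu'B\nu,\qquad u=\operatorname{tr}B-m,\qquad Q=u(u-2m)-4|PB\nu|^2+2\ell\operatorname{tr}(P\,\partial_\nu B).\tag{4}$$

**Definition 3.2 (Strict safety).** A smooth function is *strictly safe at $x$* if every pair $(x,\nu)$ has $u>0$ and $Q>0$, and also $u+2m>0$ when $x$ is critical.

**Lemma 3.1 (Local calculus).**

1. At regular points, $\kappa=u/\ell$ and $\Gamma=Q/\ell^2$.
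2. Strict safety at $x$ is an open condition on the derivatives of orders one to three at $x$. It is preserved by dilations of $\mathbb R^p$, and by $h\mapsto\Phi\circ h$ with $\Phi'>0$.
3. Strict safety holds at a critical point whose Hessian is a positive multiple of an orthogonal projection of rank at least four.
4. Suppose $\kappa\ge0$ and $\Gamma\ge0$ at all regular points near a critical point whose Hessian $B$ has rank at least two. Then $\operatorname{tr}B\ge3b_1>0$, where $b_1$ is the largest eigenvalue of $B$.

**Proof.** See Appendix A.4.

**Proposition 3.1 (A local necessary condition).** If $q\ge2$ and $h$ is safe, then at every point of $N$ the trace of $G'\Sigma^{-1}G$ is at least three times its largest eigenvalue. In particular, $q\ge3$.

**Proof.** See Appendix A.5.

Theorem 3.1 and Proposition 3.1 use neither (F2), (F3) nor compactness of $N$. For $q\ge4$ there is no local obstruction: by parts 2 and 3 of Lemma 3.1, the squared distance to $N$ is strictly safe near $N$.

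### 3.3 The threshold of five

**Theorem 3.2 (Impossibility with two to four restrictions).** If $2\le q\le4$ and $N$ is not a single point, then no formulation of $N$ is safe.

**Proof.** See Appendix A.6.

The proof shows that, under safety, every saddle of $h$ has at least four ascending directions. Filling in a compact manifold of codimension $q$ requires a saddle with at most $q-1$.

**Theorem 3.3 (Existence with five or more restrictions).** Let $N=g_0^{-1}(0)$ be visible, let $q\ge5$, and let $\Sigma$ be any positive definite $q\times q$ matrix. There is a smooth invertible matrix function $C(\cdot)$ such that $g=Cg_0$ gives a formulation $h$ with these properties:

1. $h$ is strictly safe at every point;
2. $u+2m>0$ at every pair;
3. $\nabla^2h$ is a constant multiple of $I$ outside a compact set.

In particular, with or without a cap, each regular $\theta$ has $R_n(\theta)<p/n$ for all large $n$.

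**Proof.** See Appendix A.7.

Replacing $g_0$ by $Cg_0$ amounts to letting the credibility matrix $\Sigma$ depend on the parameter.

**Remark 3.2 (The excluded cases).** Both exclusions in Theorem 3.2 are needed. For a single point, the ridge penalty is safe when $p\ge3$. For $q=1$ and $p\ge3$, the formulation $(|x|^2-1)^2$ of the unit sphere is safe, because $\kappa<0$ inside the sphere and $\Gamma=(p-1)(p-3)/|x|^2$ outside.

## 4 Extension: finite-sample dominance

The expansion (2) is not uniform near critical points of $h$, where the bias proxy in (1) places little weight on $\lambda$. A cap on the shadow price handles these points. At a regular $\theta$, the cap does not bind asymptotically.

**Theorem 4.1 (Dominance at every sample size).** Let $h$ be as in Theorem 3.3. For every sufficiently small $\bar\lambda>0$ there is $\eta>0$ such that

$$R_n(\theta)\le\frac pn-\frac{\eta}{n\{1+n\operatorname{dist}(\theta,N)^2\}}\qquad\text{for all }\theta\in\mathbb R^p\text{ and all }n.$$

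**Proof.** See Appendix A.8.

The gain has the James–Stein form, with the distance to $N$ in place of the distance to a subspace. Multiplying $\Sigma$ by a constant multiplies all shadow prices by that constant and leaves (1) unchanged. Any prescribed finite cap can therefore be accommodated, and Theorems 3.1–3.3 and 4.1 combine as follows.

**Corollary 4.1 (Characterization).** Let $N$ be a visible theory with $q\ge2$ and more than one point, and fix $\bar\lambda<\infty$. The following are equivalent:

1. $q\ge5$;
2. some formulation of $N$ is safe;
3. some formulation of $N$ has $R_n(\theta)<p/n$ for all $\theta$ and all $n$.

Visibility is used only when $q\ge5$. By Lemma 2.1, it can be dropped whenever $\dim N\le3$, and hence whenever $p\le8$.

## 5 Applications

**Finitely many candidate values.** A finite set is a theory with $q=p$. If it has at least two points and $p\ge2$, the capped rule can be made to dominate exactly when $p\ge5$.

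**Orthonormality.** Let $\theta$ collect the entries of a matrix whose $j$ columns are restricted to be orthonormal, as with rotations or normalized factor loadings. Then $q=j(j+1)/2$ and $N$ lies on a sphere. No formulation is safe for $j=2$. For every $j\ge3$, some formulation makes the capped rule dominate.

**An additional exclusion restriction.** A theory with $q=4$ and more than one point has no safe formulation. Add a regressor whose coefficient is restricted to zero. The new theory has $q=5$ and lies in a hyperplane, so it has one.

**The Solow restrictions.** LM use $\theta_s=(-\theta_n)^\tau$ for $\tau=1,2,3$, with a free intercept. The solutions are $(\theta_s,\theta_n)=(0,0)$ and $(1,-1)$, and the Jacobian has rank two at both. By Proposition 3.1, no choice of $\Sigma$ makes these three equations safe in our model.

## 6 Conclusion

The tolerance rule of LM is, to leading order, a mean curvature step. For a compact theory other than a point, two to four restrictions cannot produce a Stein effect, however the formulation is chosen. Five can, for every visible theory.

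The results have limits. They concern a Gaussian model with known variance and isotropic loss. The construction is an existence proof, and the constant $\eta$ may be small. We have not determined whether visibility can be removed from Theorem 3.3, whether (F3) can be removed from Theorem 3.2 when $q\in\{3,4\}$, or whether dominance at every parameter value is possible without a cap.

## Appendix

We use Stein's identity in the following form. For Lipschitz $f:\mathbb R^p\to\mathbb R^p$,

$$\mathbb E|X-f(X)-\theta|^2=\frac pn-\frac1n\,\mathbb E\big[2\operatorname{div}f(X)-n|f(X)|^2\big].\tag{A.1}$$

### A.1 Proof of Lemma 2.1

In the first two cases, take $o$ off the hyperplane or at the center of the ellipsoid. In the third, $d=p-q$ satisfies $2d+1<p$. The unions of the secant lines and of the affine tangent spaces of $N$ are smooth images of manifolds of dimension at most $2d+1$, so they have measure zero. From any $o$ outside them, the projection is an injective immersion of a compact manifold, hence an embedding. ∎

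### A.2 The profiled problem

**Lemma A.1.** Suppose $h\ge0$ is smooth and $\nabla^2h$ is constant outside a compact set. There is $\lambda_0>0$ with the following properties.

1. For $|\lambda|\le\lambda_0$, the equation $\vartheta+\lambda\nabla h(\vartheta)=x$ has a unique solution $\vartheta(x,\lambda)$, which is smooth. For regular $x$, the candidates with $\lambda\le\lambda_0$ are exactly those given by $\vartheta(x,\lambda)$, $0\le\lambda\le\lambda_0$.
2. Uniformly over pairs $(x,\nu)$, we have $\nabla h(\vartheta)=\ell\{\nu+O(\lambda)\}$ and $\nabla^2h(\vartheta)=B+O(\lambda)$.
3. For regular $x$, $\operatorname{tr}M^2=V(x,\nu(x),\lambda)$. Here $V$ is smooth on $\mathbb R^p\times S^{p-1}\times[-\lambda_0,\lambda_0]$ and does not depend on $x$ for large $|x|$. For all $x$ and all unit $\nu$,
$$V(x,\nu,0)=p-1,\qquad \partial_\lambda V(x,\nu,0)=-2u(x,\nu).$$

**Proof.** Let $\|\nabla^2h\|\le K$ and $\lambda_0=1/(4K)$. The Lagrangian $\frac12|\vartheta-x|^2+\lambda h(\vartheta)$ is strongly convex, which gives existence, uniqueness and smoothness.

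Let $\bar B(x,\lambda)$ be the average of $\nabla^2h$ on the segment from $\vartheta$ to $x$. Then

$$\nabla h(x)=(I+\lambda\bar B)\nabla h(\vartheta).\tag{A.2}$$

For $\lambda\ge0$, the minimizer of the Lagrangian solves the constrained problem with $c=h(\vartheta)\le h(x)$. If $x$ is regular, (A.2) gives $\nabla h(\vartheta)\neq0$, so $c>0$ and $M$ is defined. This proves part 1.

By (A.2), $|x-\vartheta|\le2\lambda_0|\nabla h(x)|\le|x|/2+O(1)$. For large $|x|$, the segment therefore lies where the Hessian is constant. Part 2 follows from this, (A.2) and compactness.

The matrix $M$ depends on $a$ only through its direction. Define $V$ by (1) with $a=(I+\lambda\bar B)^{-1}\nu$. At $\lambda=0$ we have $M=P$ and $\partial_\lambda A=B$. Differentiating $MAM=M$ there, and multiplying by $P$ on both sides, gives $P(\partial_\lambda M)P=-PBP$. Hence $\partial_\lambda V=2\operatorname{tr}(P\,\partial_\lambda M)=-2u$. ∎

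### A.3 Proof of Theorem 3.1

**Step 1: Localization.** Let $\mathcal B$ be a closed ball of regular points centered at $\theta$. Points of $N$ are always feasible, so every candidate satisfies

$$|\vartheta-x|\le\operatorname{dist}(x,N).\tag{A.3}$$

For $x\in\mathcal B$, the rule thus depends only on the values of $h$ in a fixed bounded set. In proving (2), we may change $h$ far away so that Lemma A.1 applies.

The candidate $\lambda=0$ has $\widehat R=(p-1)/n$. Any candidate at least as good has $\lambda=O(n^{-1/2})$. For large $n$, it therefore suffices to minimize $\lambda^2\ell^2+V/n$ over $[0,\min(\lambda_0,\bar\lambda)]$.

**Step 2: The minimizer.** For large $n$ this function is strictly convex, with derivative $2\lambda\ell^2-2\{u+O(\lambda)\}/n$. Its minimizer is $0$ if $u\le0$, and otherwise solves $n\lambda\ell^2=u+O(\lambda)$. The Jacobian of $\nu$ is $PB/\ell$, so $u=\ell\kappa$. Together with $x-\hat\theta=\hat\lambda\nabla h(\hat\theta)$, this gives (2).

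**Step 3: Risk.** Suppose $\kappa(\theta)\neq0$, and shrink $\mathcal B$ so that $\kappa$ does not vanish on it. Let $f$ be a smooth, compactly supported field equal to $\kappa_+\nu$ on $\mathcal B$. By (2), (A.3) and Gaussian tail bounds,

$$\mathbb E|\hat\theta-X+f(X)/n|^2=O(n^{-4}).$$

The Cauchy–Schwarz inequality and (A.1) give

$$R_n(\theta)=\frac pn-\frac1{n^2}\mathbb E\big[2\operatorname{div}f(X)-|f(X)|^2\big]+O(n^{-5/2}).$$

Finally, $2\operatorname{div}(\kappa\nu)-\kappa^2=\Gamma$. ∎

### A.4 Proof of Lemma 3.1

*Part 1.* The Jacobian of $\nu$ is $PB/\ell$. Hence $\kappa=u/\ell$ and $\partial_\nu\nu=PB\nu/\ell$. Also $\partial_\nu\ell=m$. The derivative of $u(x,\nu(x))$ along $\nu$ is $\operatorname{tr}(P\,\partial_\nu B)-2|PB\nu|^2/\ell$. Substituting into $\Gamma$ gives $Q/\ell^2$.

*Part 2.* Consider the tuples $(\nabla h,\nabla^2h,\nabla^3h,\nu)$ that satisfy $\nabla h=\ell\nu$ and violate one of the required inequalities. They form a closed set. Since the sphere is compact, the projection that forgets $\nu$ is closed. This proves openness.

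At regular points, the two transformations multiply $\kappa$ and $\Gamma$ by positive numbers. At critical points, they multiply $B$ by a positive number, and the last term of $Q$ vanishes.

*Part 3.* We may take $B$ to be a projection of rank $k\ge4$. Then $0\le m\le1$, $u=k-m>0$ and $|PB\nu|^2=m(1-m)$. Thus

$$Q=(k-m)(k-3m)-4m(1-m)\ge3-1>0.$$

*Part 4.* Let $x_0$ be the critical point, and let $\nu=Bw$ be a unit vector in the range of $B$. The points $x_0+\varepsilon w$ are regular for small $\varepsilon>0$, and their normals tend to $\nu$. By part 1 and continuity, $u\ge0$ and $Q\ge0$ at $(x_0,\nu)$. Therefore

$$\operatorname{tr}B-m\ge0,\qquad(\operatorname{tr}B-m)(\operatorname{tr}B-3m)\ge0.$$

Let $b_1\ge\dots\ge b_j$, with $j\ge2$, be the nonzero eigenvalues. Taking $m=b_1$ gives $b_2+\dots+b_j\ge0$, so $b_1\ge b_2>0$.

If these eigenvalues are all equal, then $\operatorname{tr}B>b_1$, and the second inequality gives $\operatorname{tr}B\ge3b_1$. Otherwise, $m$ can approach $b_1$ from below. For such $m$ we have $\operatorname{tr}B-m>0$, hence $\operatorname{tr}B\ge3m$. Let $m\uparrow b_1$. ∎

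### A.5 Proof of Proposition 3.1

On $N$, the Hessian $B=2G'\Sigma^{-1}G$ is positive semidefinite of rank $q\ge2$. Hence $u>0$ for every unit $\nu$, and $\kappa>0$ at all nearby regular points. Safety gives $\Gamma\ge0$ there, so Lemma 3.1(4) applies. Finally, $\operatorname{tr}B\le qb_1$. ∎

### A.6 Proof of Theorem 3.2

Suppose $h$ is safe. By (F1), its Hessian is positive definite in directions normal to $N$, so some neighborhood of $N$ contains no other critical points. By (F2) and (F3), each sublevel set contains only finitely many critical points outside $N$.

**Step 1: Positive curvature propagates outward.** Take a compact arc of an integral curve of $\nu$, with $\kappa>0$ at its start. While $\kappa>0$, (3) bounds $1/\kappa$ by its initial value plus half the length of the arc. So $\kappa$ cannot reach zero on the arc.

**Step 2: The curvature is nonnegative everywhere.** By (F2), the descending gradient trajectory from a regular point $x$ is bounded. Its limit set is connected and consists of critical points. It therefore approaches $N$ or converges to a nondegenerate critical point.

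The trajectories that converge to critical points other than local minima lie in countably many stable manifolds of dimension less than $p$. For almost every $x$, the trajectory thus approaches $N$ or a nondegenerate local minimum. Near either, $\kappa>0$, as in Appendix A.5. Step 1 gives $\kappa(x)>0$, and safety gives $\Gamma(x)\ge0$. By continuity, $\kappa\ge0$ and $\Gamma\ge0$ at all regular points.

**Step 3: Indices.** By Lemma 3.1(4), every critical point outside $N$ has $\operatorname{tr}B\ge3b_1>0$. If $B$ has a negative eigenvalue, it must then have at least four positive ones. The index, which is the number of negative eigenvalues, is thus either zero or at most $p-4$. Since $q\le4$, every index is at most $d=p-q=\dim N$.

**Step 4: Homology.** Use coefficients in $\mathbb Z/2$, and write $D_c=\{h\le c\}$. For small $\varepsilon>0$, the set $D_\varepsilon$ lies in a tubular neighborhood of $N$ and so retracts onto $N$. Hence $H_d(N)\to H_d(D_\varepsilon)$ is injective.

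For regular values $c>\varepsilon$, the set $D_c$ is obtained from $D_\varepsilon$, up to homotopy, by attaching one cell for each critical point in between. The dimension of each cell is the index (Milnor, 1963, §3). By Step 3, $H_{d+1}(D_c,D_\varepsilon)=0$. Thus $H_d(N)\to H_d(D_c)$ is injective.

For large $c$, this map factors through the homology of a ball containing $N$. If $d\ge1$, it kills the nonzero fundamental class of $N$. If $d=0$, it identifies the classes of two distinct points of $N$. Either conclusion contradicts injectivity. ∎

### A.7 Proof of Theorem 3.3

We make a narrow valley along the cone over $N$, and then shape its floor so that $N$ is the lowest part.

Place the viewpoint $o$ at the origin and write $r=|x|$. The projection $Y$ of $N$ is a compact submanifold of $S^{p-1}$ of codimension $k=q-1\ge4$. Let $\rho(x)$ be the spherical distance from $x/r$ to $Y$. Write $D=\rho\,\partial_\rho$, and let $\Delta_S$ be the spherical Laplacian.

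In normal polar coordinates around $Y$, the volume density is $\rho^{k-1}J$, where $J$ is smooth and positive up to $\rho=0$. We can therefore fix $\rho_1>0$ such that $\rho^2$ is smooth on $\{\rho<3\rho_1\}$ and, on that set,

$$\rho\,\Delta_S\rho=k-1+\omega,\qquad \omega=D\log J,\qquad|\omega|,\ |D\omega|\le0.1 .$$

Where $\rho=0$, the function $\rho^2/2$ has zero gradient, and its Hessian is $r^{-2}$ times a projection of rank $k$. By parts 2 and 3 of Lemma 3.1 and compactness of $Y$, for all small $\delta\in(0,\rho_1)$,

$$\rho^2/2\ \text{ is strictly safe on }\{x\ne0:\rho\le\delta\}.\tag{A.4}$$

**Step 1: A family of valleys.** Choose a smooth $\sigma:[0,\infty)\to(0,1]$, equal to $1$ on $[0,1]$, such that $\beta_0=D\log\sigma$ satisfies $-0.1\le\beta_0\le0$ and $|D\beta_0|\le0.1$, and equals $-0.1$ for large arguments. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\rho_1]$ and to $0$ beyond $2\rho_1$. For $\tau\in[0,1]$ and $\Lambda>0$, put

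$$s(\rho)=\tau\,\chi(\rho)\,\sigma(\rho/\delta)\,\frac{\Lambda\rho}{\sqrt{1+\Lambda^2\rho^2}},\qquad\bar s=\sqrt{1-s^2},\qquad L_\tau=\log r-\int_\rho^\infty\frac{s(t)}{\bar s(t)}\,dt .$$

On $\{\rho\le\delta\}$, we have $s/\bar s=\tau\Lambda\rho/\sqrt{1+(1-\tau^2)\Lambda^2\rho^2}$. Hence $L_\tau(x)$ is jointly smooth in $\tau$ and $x\neq0$, and

$$L_1=\log r+\Lambda\rho^2/2+\text{constant}\quad\text{on }\{\rho\le\delta\}.\tag{A.5}$$

We claim that, for small $\delta$, every $L_\tau$ is strictly safe on $\mathbb R^p\setminus\{0\}$, whatever the value of $\Lambda$.

The function $L_\tau$ has no critical points. Its unit normal is $\nu=\bar s\,\nabla r+s\,r\nabla\rho$, and the vectors $\nabla r$ and $r\nabla\rho$ are orthonormal. In this step, primes denote derivatives in $\rho$. With $w=s'+s\Delta_S\rho$,

$$r\kappa=(p-1)\bar s+w.$$

The right side does not depend on $r$, so $r^2\partial_\nu\kappa=-\bar s\,r\kappa+s\,(r\kappa)'$. It follows that

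$$r^2\Gamma=(p-1)(p-3)\bar s^2+\big\{(2p-4)\bar sw+2(p-1)s\bar s'\big\}+\big\{w^2+2sw'\big\}.\tag{A.6}$$

Suppose first that $0<\rho\le\rho_1$ and $\tau>0$. Put $z=1/(1+\Lambda^2\rho^2)$ and $\beta=D\log s=\beta_0(\rho/\delta)+z$. Then $w=(s/\rho)W$, where $W=k-1+\beta+\omega$. Since $k\ge4$ and $Dz=-2z(1-z)$,

$$W\ge2.8+z,\qquad W+2\beta-2\ge0.6+3z,\qquad DW\ge-0.2-2z.$$

The second brace in (A.6) is therefore positive:

$$w^2+2sw'=(s/\rho)^2\{W(W+2\beta-2)+2DW\}\ge(s/\rho)^2(1.28+5z).$$

Next, $\beta\le z\le\bar s^2$ gives $\bar s'=-s^2\beta/(\rho\bar s)\ge-\bar s/\rho$. The first brace is thus at least

$$(s\bar s/\rho)\{2.8(2p-4)-2(p-1)\}\ge0.$$

Hence $r\kappa\ge(p-1)\bar s>0$ and $r^2\Gamma\ge(p-1)(p-3)\bar s^2>0$. These bounds extend by continuity to $\rho=0$ and to $\tau=0$.

On $[\rho_1,2\rho_1]$, the functions $s,s',s''$ are $O(\delta^{0.1})$, uniformly in $\tau$ and $\Lambda$. For small $\delta$, the quantities $r\kappa$ and $r^2\Gamma$ are then close to $p-1$ and $(p-1)(p-3)$. For $\rho\ge2\rho_1$, they equal these values. This proves the claim. Fix $\delta$ so that both the claim and (A.4) hold.

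**Step 2: Shaping the floor.** Choose a smooth $F$, compactly supported in $\{x\neq0:\rho<\delta\}$, such that $\log r+F=\operatorname{dist}(\cdot,N)^2$ near $N$. This choice does not involve $\Lambda$. By (A.5), near the support of $F$,

$$(L_1+F)/\Lambda=\rho^2/2+(\log r+F)/\Lambda+\text{constant}.$$

By (A.4) and openness, $L_1+F$ is strictly safe on that compact support once $\Lambda$ is large. Fix such a $\Lambda$.

Near $N$, we have $L_1+F=\Lambda\rho^2/2+\operatorname{dist}(\cdot,N)^2+\text{constant}$. Thus $N$ is a set of local minima at a common level, and the Hessian is positive definite normal to $N$.

**Step 3: Closing the ends.** Let $\tau_0:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Put

$$L(x)=L_{\tau_0(\varepsilon\log r)}(x)+F(x).$$

For small $\varepsilon$, we have $L=L_1+F$ near the support of $F$.

At any other $x\ne0$, consider $y\mapsto L(|x|y)$ at $y=x/|x|$. Its derivatives of orders one to three are within $O(\varepsilon)$ of those of $L_\tau$ with $\tau=\tau_0(\varepsilon\log|x|)$, uniformly in $x$. As $(\tau,y)$ ranges over $[0,1]\times S^{p-1}$, the latter derivatives form a compact subset of the open set in Lemma 3.1(2). So $L$ is strictly safe for small $\varepsilon$.

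The function $h_1=e^{2L}$ equals $r^2$ near the origin and outside a compact set. It extends smoothly to the origin and is strictly safe everywhere.

**Step 4: The remaining critical points.** The critical points of $h_1$ outside $N$ form a compact set. Let $\zeta$ be smooth, equal to $1$ on an open neighborhood $O$ of that set, and compactly supported away from $N$. Put $h_2=h_1+\zeta(x)\,v'x$.

For small $v$, the function $h_2$ is strictly safe, and all its critical points outside $N$ lie in $O$. By Sard's theorem, we can take $-v$ to be a regular value of $\nabla h_1$. These critical points are then nondegenerate.

**Step 5: Making $N$ the zero set.** Let $t_0$ be the value of $h_2$ on $N$. Take a small closed tubular neighborhood $T$ of $N$ and $\varepsilon_1>0$ such that $h_2>t_0$ on $T\setminus N$ and $h_2>t_0+2\varepsilon_1$ on $\partial T$.

Choose a smooth $\Phi$ with $\Phi'>0$, with $\Phi(t)=t$ for $t\ge t_0+\varepsilon_1$, and with $\Phi(t_0)<\min h_2$. Replace $h_2$ by $\Phi\circ h_2$ on $T$, and then subtract $\Phi(t_0)$ everywhere. The resulting function $h_3$ is smooth, nonnegative and strictly safe. It vanishes exactly on $N$, and the nondegeneracy properties are unchanged.

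**Step 6: Properties 2 and 3.** Choose $t_1$ so that $h_3=r^2+\text{constant}$ on $\{h_3\ge t_1\}$. The pairs over $\{h_3\le t_1\}$ form a compact set, and $u+2m>0$ at those with $\ell=0$. Hence $u+2m+2K\ell^2>0$ on this set for some $K>0$.

Take a smooth convex $\Psi$ with $\Psi(0)=0$ and $\Psi'>0$, such that $\Psi''=K\Psi'$ on $[0,t_1]$ and $\Psi''=0$ beyond $t_1+1$. Put $h=\Psi\circ h_3$. This changes $u+2m$ into $\Psi'(u+2m)+2\Psi''\ell^2$, which is positive at every pair. Properties 1–3, (F2) and (F3) now hold.

**Step 7: Writing $h$ as a quadratic form.** Near a point of $N$, take $g_0$ as $q$ of the coordinates. Taylor's formula with integral remainder gives $h=g_0'\Omega g_0$ locally, with $\Omega$ smooth and positive definite. Off $N$, the same holds with $\Omega=(h/|g_0|^2)I$. A partition of unity gives a global such $\Omega$.

Set $C=\Sigma^{1/2}\Omega^{1/2}$. Then $g=Cg_0$ satisfies (F1), and $h=g'\Sigma^{-1}g$. ∎

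### A.8 Proof of Theorem 4.1

By properties 1–3 of Theorem 3.3 and compactness, there is $\gamma>0$ such that $u$, $u+2m$ and $Q/u$ are all at least $\gamma$ at every pair. All $O(\cdot)$ terms below are uniform in $x$ and $n$.

**Step 1: The selected price.** Apply Lemma A.1, and put $U=-\frac12\partial_\lambda V$. Then $U(x,\nu,0)=u(x,\nu)$. The differences $U-u$, $\nabla_\nu(U-u)$ and $\ell\,\nabla_x(U-u)$ are all $O(\lambda)$. For the last one, recall that $\nabla_xU$ vanishes for large $|x|$.

Take $\bar\lambda<\lambda_0$ so small that $U\ge\gamma/2$ and $\lambda|\partial_\lambda U|\le U/2$ at all pairs when $0\le\lambda\le\bar\lambda$. Then $U/\lambda$ is strictly decreasing in $\lambda$, and

$$\partial_\lambda(n\widehat R)=2\lambda\,(n\ell^2-U/\lambda).$$

The minimizer is therefore unique. It is the root of $n\lambda\ell^2=U$ in $(0,\bar\lambda]$ if there is one, and $\bar\lambda$ otherwise. In both cases,

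$$n\hat\lambda\ell^2\le U,\qquad\hat\lambda\ge\min\{\bar\lambda,\ \gamma/(2n\ell^2)\}.\tag{A.7}$$

Set $\hat\lambda=\bar\lambda$ at critical points. This agrees with the convention $\hat\theta=x$, since $\vartheta(x,\bar\lambda)=x$ there. By the implicit function theorem, $\hat\lambda$ is locally either constant or the minimum of $\bar\lambda$ and a smooth function. It is thus locally Lipschitz.

**Step 2: The divergence.** Let $f(x)=x-\vartheta(x,\hat\lambda(x))$. Almost everywhere, its Jacobian is

$$I-A^{-1}+\xi\,(\nabla\hat\lambda)',\qquad\xi=A^{-1}\nabla h(\vartheta)=\ell\{\nu+O(\hat\lambda)\}.$$

We have $\operatorname{tr}(I-A^{-1})=\hat\lambda\{u+m+O(\hat\lambda)\}$. By (A.7), $n|f|^2\le\hat\lambda\{u+O(\hat\lambda)\}$. Hence

$$2\operatorname{div}f-n|f|^2\ge\hat\lambda\{u+2m-O(\hat\lambda)\}+2\,\xi'\nabla\hat\lambda.\tag{A.8}$$

On $\{\hat\lambda=\bar\lambda\}$, the gradient $\nabla\hat\lambda$ vanishes almost everywhere. On $\{\hat\lambda<\bar\lambda\}$, differentiate the logarithm of $n\hat\lambda\ell^2=U(x,\nu(x),\hat\lambda)$ in a direction $v$:

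$$\Big(1-\frac{\hat\lambda\,\partial_\lambda U}{U}\Big)\frac{v'\nabla\hat\lambda}{\hat\lambda}=\frac{v'\nabla_xU+(PBv)'\nabla_\nu U/\ell}{U}-\frac{2\nu'Bv}{\ell}.$$

This shows that $\ell|\nabla\hat\lambda|=O(\hat\lambda)$, so $f$ is globally Lipschitz.

Now take $v=\xi$, and use $\nu'\nabla_xu=\operatorname{tr}(P\,\partial_\nu B)$ and $\nabla_\nu u=-2PB\nu$. This gives

$$\frac{\xi'\nabla\hat\lambda}{\hat\lambda}=\frac{\ell\operatorname{tr}(P\,\partial_\nu B)-2|PB\nu|^2}{u}-2m+O(\hat\lambda).$$

By (4), the right side of (A.8) is then at least $\hat\lambda\{Q/u-O(\hat\lambda)\}$. For small $\bar\lambda$, both regions therefore satisfy

$$2\operatorname{div}f-n|f|^2\ge\gamma\hat\lambda/2\quad\text{almost everywhere.}$$

**Step 3: Conclusion.** The gradient of $h$ is Lipschitz and vanishes on $N$, so $\ell=O(\operatorname{dist}(x,N))$. By (A.7), $\hat\lambda\ge\eta_1/\{1+n\operatorname{dist}(x,N)^2\}$ for some $\eta_1>0$ that does not depend on $n$. Also $\mathbb E\operatorname{dist}(X,N)^2\le\operatorname{dist}(\theta,N)^2+p/n$. By (A.1) and Jensen's inequality,

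$$\frac pn-R_n(\theta)\ge\frac{\gamma\eta_1}{2n\{1+p+n\operatorname{dist}(\theta,N)^2\}}.$$

Take $\eta=\gamma\eta_1/\{2(1+p)\}$. ∎
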